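\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\fair}{\textsc{Fair-NET}}
\newcommand{\Sq}{\textsc{(Semi-)Magic Square}}
\newcommand{\Cu}{\textsc{(Semi-)Magic Cube}}
\newcommand{\QS}{\textsc{Quadratic System}}
\newcommand{\cl}[1]{\textup{\textsf{#1}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\title{The Complexity of Arranging Given Numbers into a Magic Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiset of $n^2$ positive integers is \emph{semi-magic} if it can be arranged in an $n\times n$ grid with equal row and column sums. It is \emph{magic} if the two main diagonals can be given that sum as well. Gupta and Zehavi modeled the first property by their \fair\ problem, one of whose parameters is the number $\alpha$ of distinct labels. We ask how the complexity of deciding the two properties depends on $\alpha$. When the $n^2$ integers are listed, we give a polynomial-time algorithm for every fixed $\alpha$. When the multiplicities are written in binary, both problems are \cl{NP}-complete for a sufficiently large constant $\alpha$, and \cl{NEXP}-complete for unrestricted $\alpha$. (If only the rows are constrained, these two cases are known to lie in \cl{P} and \cl{NP}.) For cubes with binary multiplicities, \cl{NEXP}-completeness holds already for a constant $\alpha$. We also prove that the square problems with listed input are fixed-parameter tractable in $\alpha$ if and only if solving quadratic Diophantine systems, within a bound given in unary, is fixed-parameter tractable in the number of unknowns.
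\end{abstract}

\section{Introduction}\label{sec:intro}

An allocation often has to be fair in two ways at once. Suppose that $n$ workers must complete $n^2$ jobs in $n$ days, each doing one job a day, and that every job carries a reward. The workers want equal total rewards, and the employer wants to pay out the same amount every day. A schedule that pleases everyone is a \emph{semi-magic square}: an $n\times n$ grid, filled with the given multiset $I$ of rewards, whose rows and columns all have the same sum $k$. If the two main diagonals also sum to $k$, the square is \emph{magic}.

Gupta and Zehavi~\cite{GZ} give semi-magic squares as an application of \fair. The input of \fair\ is a graph $G$ and a multiset $S$ of $|V(G)|$ positive integers. The graph is \emph{$S$-fair} if $S$ can be placed on its vertices so that all open neighborhoods have the same sum, the \emph{fairness constant}. Let $G_n$ have a vertex for each row, column and cell of the grid, with each cell adjacent to its row and its column. They show for $n\ge 3$ that $I$ fills a semi-magic square exactly when $G_n$ is $S$-fair with constant $k$, where $S$ consists of $I$ and $n$ copies each of $1$ and $k-1$. In fact, all fair labelings of $G_n$ come from semi-magic squares.

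\begin{observation}\label{obs:fair}
Let $|S|=n^2+2n$ and $k=\sum S/(2n)$. Then $G_n$ is $S$-fair if and only if, for some $a$, the multiset $S$ consists of $n$ copies of $a$, $n$ copies of $k-a$, and the entries of a semi-magic square. The fairness constant is then $k$.
\end{observation}

\begin{proof}
The neighborhoods of the $n$ rows and the $n$ diagonal cells partition $V(G_n)$, so the constant can only be $k$. The conditions at the cells say that every row label and every column label add up to $k$. Equivalently, all rows have one label $a$ and all columns have the label $k-a$. The remaining labels total $nk$, and the conditions at the rows and columns say that they form a semi-magic square.
\end{proof}

A central parameter in~\cite{GZ} is the number $\alpha$ of distinct labels, which is small when many jobs have the same reward. The algorithms there also need a small vertex cover or feedback vertex set, and in $G_n$ both have size at least $n-1$. The hardness results there concern other graphs. This leads to our question: \emph{how hard is it to arrange a multiset with few distinct values into a semi-magic or magic square?}

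With few values there are two natural input formats. The \emph{explicit} encoding lists all $n^2$ numbers. The \emph{compact} encoding lists the $\alpha$ values and their multiplicities in binary. If we drop the column condition, we obtain the job assignment example of~\cite{GZ}, which is a form of cutting stock. Even in the compact encoding, that problem lies in \cl{NP}~\cite{ES}, and in \cl{P} for every fixed $\alpha$~\cite{GR}. We show that with the column condition the first statement becomes false, and so does the second unless $\cl{P}=\cl{NP}$.

\subsection{Our Contribution and Methods}

Table~\ref{tab:results} lists our results. They hold both with and without the diagonal conditions. By the correspondence above, the bounds for squares also apply to \fair\ on the graphs $G_n$, with $n$ written in binary in the compact case.

\begin{table}[t]
\caption{Overview of the results. ``Constant'' means bounded by a sufficiently large absolute constant, which we do not optimize.}\label{tab:results}
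\centering
\begin{tabular}{lllp{7.2cm}}\toprule
\textit{Shape}&\textit{Encoding}&$\alpha$&\textit{Complexity}\\\midrule
square&explicit&unrestricted&strongly \cl{NP}-complete [Theorem~\ref{thm:strong}]\\
square&explicit&parameter&in \cl{XP} [Theorem~\ref{thm:xp}]; \cl{FPT}-equivalent to \QS\ [Theorem~\ref{thm:equiv}]\\
square&compact&constant&\cl{NP}-complete [Theorem~\ref{thm:np}]\\
square&compact&unrestricted&\cl{NEXP}-complete [Theorem~\ref{thm:nexp}]\\\midrule
cube&explicit&constant&not in \cl{P} unless $\cl{EXP}=\cl{NEXP}$ [Theorem~\ref{thm:cube}]\\
cube&compact&constant&\cl{NEXP}-complete [Theorem~\ref{thm:cube}]\\\bottomrule
\end{tabular}
\end{table}

First, we prove the lower bounds. A magic square gives a reduction little control. No entry is tied to a position, rows and columns obey the same equation, and every multiplicity must be announced before a solution is known. We remove these obstacles with a border that can be assembled in essentially one way, and a padding whose multiset of entries does not depend on the solution. We can then impose arbitrary linear conditions on the rows and different ones on the columns. With constantly many symbols, such conditions multiply integers. With polynomially many, they force exponentially many rows to carry distinct names, which lets us simulate a tiling.

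Second, we show that a multiset that can be arranged at all can be arranged with a number of kinds of rows and columns bounded in terms of $\alpha$. This reduces the problem to quadratic equations and gives running time $n^{2^{\alpha^{\OO(1)}}}$, up to a polynomial factor. The exponent cannot be made polynomial in $\alpha$ unless $\cl{EXP}=\cl{NEXP}$.

We do not decide whether the problem is fixed-parameter tractable in $\alpha$, but we show what an answer involves. An \cl{FPT} algorithm would decide whether a Diophantine equation of fixed degree, in a fixed number of unknowns, has a solution bounded by $B$ in time $B^{\varepsilon}$ times a polynomial, for every $\varepsilon>0$ (Corollary~\ref{cor:dioph}). On the other hand, \cl{W[1]}-hardness under many-one reductions would give nondeterministic circuits of subexponential size for unsatisfiability (Theorem~\ref{thm:barrier}).

\subsection{Related Work}

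Labelings with equal neighborhood sums from an arbitrary multiset were studied by O'Neal and Slater~\cite{OS}, and their parameterized complexity by Gupta and Zehavi~\cite{GZ}. More recently, Wessel and Spieksma~\cite{WS} studied the complexity of fair draws for incomplete round-robin tournaments. Work on magic squares mostly concerns construction and counting (see, e.g.,~\cite{BCCG}). We know of no earlier complexity classification for a prescribed multiset.

The closest algorithmic results are those of Eisenbrand and Shmonin~\cite{ES} and Goemans and Rothvoss~\cite{GR}. Our algorithm uses the parity and midpoint argument of~\cite{ES}, carried out so that the columns are not disturbed. It also uses Hilton's method~\cite{Hilton} of recovering a square from merged rows and columns. The closest hardness results concern tables whose margins are prescribed line by line, as in discrete tomography~\cite{DGM} and three-way tables~\cite{DO}.

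Two of our encodings have precedents in logic. Multiplying by double counting is the idea behind undecidability proofs for two-variable logic with cardinality comparisons~\cite{BOPT}. Our cube construction expresses a tiling in three-variable logic, in the spirit of the connection between spectra and nondeterministic exponential time~\cite{JS}. Theorem~\ref{thm:barrier} adapts an argument of Fortnow and Santhanam~\cite{FS}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Multisets and Arrays.}
We write $[n]=\{1,\dots,n\}$, and $\alpha(I)$ for the number of distinct elements of a multiset $I$. Throughout, $d\in\{2,3\}$. An \emph{array of order $n$} is a function on $[n]^d$. An element $p\in[n]^d$ is a \emph{cell} with \emph{indices} $p_1,\dots,p_d$. A \emph{line in direction $e$} is obtained by fixing all indices except $p_e$, and a \emph{slice} by fixing one index. For $d=2$, both notions give the rows and columns. A \emph{main diagonal} consists of the $n$ cells on a segment joining two opposite corners. The \emph{profile} of a set of cells is the vector that counts the occurrences of each symbol in it. An \emph{arrangement} of $I$ is an array whose multiset of entries is $I$.

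\begin{definition}[\textbf{Magic Multisets}]
A multiset $I$ of $n^d$ positive integers is \emph{semi-magic} if it has an arrangement in which every line has sum $k=\sum I/n^{d-1}$. It is \emph{magic} if it has such an arrangement in which every main diagonal also has sum $k$. The decision problems are called \Sq\ for $d=2$ and \Cu\ for $d=3$. A statement with these names applies to each of the two variants.
\end{definition}

\paragraph{Source Problems.}
Our lower bounds start from the following results.

\begin{proposition}[\cite{DGM}]\label{prop:tomo}
It is \cl{NP}-hard to decide whether a rectangular grid can be colored with three colors so that every row and every column has a prescribed profile.
\end{proposition}

\begin{proposition}[\cite{MA}]\label{prop:ma}
Given natural numbers $a,b,c$ in binary, it is \cl{NP}-complete to decide whether $a\xi_1^2+b\xi_2=c$ has a solution in natural numbers.
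\end{proposition}

\begin{proposition}[{\cite[Theorem 2.2]{GI}}]\label{prop:tiling}
There are a finite set $T$ of tiles, relations $H,V\subseteq T^2$ and a tile $\sigma_0$ for which the following problem is \cl{NEXP}-complete. Given $g$ in binary, is there a map $\theta:[g]^2\to T$ that equals $\sigma_0$ at the four corners and satisfies $(\theta(i,j),\theta(i+1,j))\in H$ and $(\theta(i,j),\theta(i,j+1))\in V$ wherever these pairs are defined?
\end{proposition}

\begin{definition}[\textbf{Quadratic System}]
Given $B\ge1$ and integer polynomials of degree at most $2$ in $t$ unknowns, do they have a common zero in $\{0,\dots,B\}^t$? Coefficients are written in binary. In the parameterized version, the parameter is $t$ and $B$ is written in unary.
\end{definition}

\paragraph{Two Tools.}
The next statements are used in Section~\ref{sec:alg}.

\begin{observation}\label{obs:konig}
If $a\ge1$ divides every degree of a bipartite multigraph, then its edges can be split into $a$ parts, each containing exactly a $1/a$ fraction of the edges at every vertex.
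\end{observation}

\begin{proof}
Split every vertex into vertices of degree $a$. By K\H{o}nig's theorem, the resulting regular bipartite multigraph decomposes into $a$ perfect matchings.
\end{proof}

\begin{proposition}[\cite{FT}]\label{prop:ft}
Given $w\in\mathbb{Q}^r$ and a positive integer $N$, one can compute in polynomial time a vector $\bar w\in\Z^r$ with $\|\bar w\|_\infty\le 2^{4r^3}N^{r(r+2)}$ such that $w\cdot x$ and $\bar w\cdot x$ have the same sign for all $x\in\Z^r$ with $\|x\|_1<N$.
\end{proposition}

\paragraph{Parameterized Complexity.}
A problem with parameter $\alpha$ and input length $m$ is in \cl{FPT} if it is solvable in time $f(\alpha)m^{\OO(1)}$, and in \cl{XP} if it is solvable in time $m^{f(\alpha)}$, for a computable $f$. Two problems are \emph{\cl{FPT}-equivalent} if each has a parameterized reduction to the other. Hardness always refers to many-one reductions. See~\cite{Cygan} for background.

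\section{Hardness Results}\label{sec:hard}

Each reduction in this section turns Yes-instances into magic multisets, and No-instances into multisets that are not even semi-magic. It therefore covers both variants. We begin with a border that lets us prescribe sums.

\begin{lemma}[\textbf{Border}]\label{lem:border}
Let $N\ge3$, let $R:[N]^d\to\Z^r$, and let $J$ be a multiset of $N^d$ vectors in $\Z^r$ with $\sum J=\sum_pR(p)$. There is a multiset $I$ of $(3N+6)^d$ positive integers with the following properties.
\begin{enumerate}[(a)]
\item If some arrangement of $J$ has the same line sums as $R$, then $I$ is magic.
\item If $I$ is semi-magic, then some arrangement of $J$ has the same slice sums as $R$, and has zero line sums in every coordinate in which $R$ is identically zero.
\item Suppose that $[N]$ is cut into $b$ equal intervals and $R$ is constant on each of the resulting $b^d$ blocks. Then $\alpha(I)\le\alpha(J)+(b+2)^d+1$. The compact encoding of $I$ is computable in polynomial time from the $b^d$ values of $R$, the number $N$ in binary, and the compact encoding of $J$.
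\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction:} Let $M=N+1$. Given $Y:[N]^d\to\Z^r$, extend it by zeros to $[M]^d$ and append the following $d+2$ coordinates. Call the result $Y^+$.
\begin{itemize}
\item The coordinate $\ell$ is $1$ everywhere.
\item The coordinate $\chi$ is $1$ on $[N]^d$ and $0$ elsewhere.
\item For $e\in[d]$, the coordinate $w_e$ takes the values $1,\dots,1,-N$ along the line in direction $e$ through $(M,\dots,M)$, and is $0$ elsewhere.
\end{itemize}
The array $Y^+$ has a unique extension $\widehat Y$ to $\{0,\dots,M\}^d$ with zero line sums. If $E=\{e:p_e=0\}$, then $\widehat Y(p)$ is $(-1)^{|E|}$ times the sum of $Y^+$ over the cells that agree with $p$ outside $E$. Hence the entries of $\widehat Y$ outside $[N]^d$ depend only on the line sums of $Y$.

Let $\mathcal I$ consist of the entries of $\widehat R$ outside $[N]^d$, the vectors $(v,1,1,0,\dots,0)$ for $v\in J$, and enough zero vectors to reach size $(3M+3)^d$. Then $\sum\mathcal I=0$. Choose an integer $Q$ larger than $2(3M+3)$ times the largest absolute value of a coordinate in $\mathcal I$. Obtain $I$ by replacing each vector $v$ with $C+\sum_iv_iQ^{i-1}$, where the constant $C$ makes all numbers positive. The required line sum is $(3M+3)C$, and $3M+3$ elements have this sum exactly when their vectors add up to zero. So we may work with $\mathcal I$ and zero sums.

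Property (c) follows because $\widehat R$ is constant on the $(b+2)^d$ boxes formed by $\{0\}$, the $b$ intervals and $\{M\}$.

\smallskip\noindent
\textbf{Property (a):} If $Y$ is the given arrangement, then $\widehat Y$ padded with zeros is an arrangement of $\mathcal I$. Place $\widehat Y$ so that its first index lies in the middle third of the range and its other indices lie in the first third. No main diagonal meets it, so all lines and main diagonals sum to zero.

\smallskip\noindent
\textbf{Property (b):} Let $W$ be an arrangement of $\mathcal I$ on $\{0,\dots,3M+2\}^d$ with zero line sums. Permuting parallel slices, or permuting the directions, preserves this property. Let $C_j$ be the set of cells of $\{0,\dots,M\}^d$ with exactly $j$ zero indices. Say that a vector has \emph{level $j$} if $\ell=(-M)^j$. Every nonzero vector of $\mathcal I$ has a level, and there are $|C_j|=\binom djM^{d-j}$ vectors of level $j$. We show by downward induction that, after permuting slices, they occupy $C_j$.

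Move the single vector of level $d$ to the origin. Now let $j\ge1$ and suppose that all levels from $j$ upwards are in place. Call a line \emph{critical} if it arises from a cell of $C_j$ by varying one of its zero indices. There are $j|C_j|$ critical lines. The other cells of such a line have exactly $j-1$ zero indices, so they hold no vector of level $j$ or more. The value $(-M)^j$ can thus be cancelled only by levels $j-1$ and $j-3$. The latter exists only for $j=3$, and then contributes at most $3M+2<M^2$. So every critical line contains at least $M$ vectors of level $j-1$.

A cell with $j-1$ zero indices lies on at most $d-j+1$ critical lines, one for each nonzero index. Since
\[
(d-j+1)\,|C_{j-1}|=M\cdot j\,|C_j|,
\]
every critical line contains exactly $M$ vectors of level $j-1$, and each of these vectors lies on exactly $d-j+1$ critical lines. If $j=d$, the critical lines are the $d$ axes, and we permute slices to bring these vectors to the indices $1,\dots,M$. If $j<d$, each vector lies on critical lines of two different directions. All its indices are then at most $M$, so it lies in $C_{j-1}$. This completes the induction. In particular, $W$ is zero outside $\{0,\dots,M\}^d$.

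Among the vectors of levels $d$ and $d-1$, only the $M$ vectors from the $e$-th axis of $\widehat R$ have $w_e\ne0$. Up to a common sign, their values of $w_e$ are $1,\dots,1,-N$, and no nonempty proper subfamily of these sums to zero. Hence these $M$ vectors lie on one axis of $W$. After permuting directions and slices, $W$ agrees with $\widehat R$ on all axes.

The axis entries determine the slice sums, so the restriction of $W$ to $[M]^d$ has the slice sums of $R^+$. In every slice with index $M$ the coordinate $\chi$ sums to zero. Therefore the vectors coming from $J$ occupy $[N]^d$, and the rest of $[M]^d$ is zero in the first $r$ coordinates. This gives an arrangement of $J$ with the slice sums of $R$. Finally, if $R$ vanishes in some coordinate, then so do all entries of $W$ outside $[N]^d$. In that coordinate the arrangement has zero line sums.
\end{proof}

The lemma already settles the explicit problem for unrestricted $\alpha$.

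\begin{theorem}\label{thm:strong}
In the explicit encoding, \Sq\ is strongly \cl{NP}-complete.
\end{theorem}

\begin{proof}
Membership in \cl{NP} is clear. Take an instance of Proposition~\ref{prop:tomo}. By adding rows and columns that consist of the first color only, we may assume that the grid is $N\times N$ with $N\ge3$. Let $r_i,s_j\in\Z^3$ be the row and column profiles. We may also assume that $\sum_ir_i=\sum_js_j$. Let $J$ be the multiset of unit vectors with this sum.

Put $R(i,1)=r_i$ for $i>1$, $R(1,j)=s_j$ for $j>1$, $R(1,1)=r_1-\sum_{j>1}s_j$, and $R=0$ elsewhere. A valid coloring is an arrangement of $J$ with the line sums of $R$. As slices are lines for $d=2$, Lemma~\ref{lem:border} with $b=N$ gives the reduction. Its vectors have seven coordinates of size $N^{\OO(1)}$, so the integers are polynomially bounded.
\end{proof}

The remaining reductions pass through a problem with no prescribed multiplicities.

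\begin{definition}[\textbf{Line System}]
A \emph{line system} consists of an order $n$, an alphabet $\Sigma$, a number $K\ge1$, and, for each direction $e\in[d]$, a system of integer linear equations in unknowns $(x_c)_{c\in\Sigma}$ and $y_1,\dots,y_K$. The order and the coefficients are written in binary. The line system is \emph{solvable} if there is an array $X:[n]^d\to\Sigma$ such that the profile $x$ of each line satisfies the equations of its direction for some $y\in\{0,\dots,n\}^K$. The vector $y$ may depend on the line, and its entries are called \emph{private unknowns}.
\end{definition}

\begin{lemma}[\textbf{Simulation}]\label{lem:sim}
Given a line system, one can compute in polynomial time the compact encoding of a multiset $I$ that is magic if the system is solvable, and is not semi-magic otherwise. With $s=|\Sigma|+K$, we have $\alpha(I)=s^{\OO(1)}$ and $|I|=s^{\OO(1)}n^d$.
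\end{lemma}

\begin{proof}
Add $K$ further private unknowns and the equations $y_j+y_{K+j}=n$. Now every nonnegative solution has $y_j\le n$ and $\sum_jy_j=Kn$. Multiply each equation by $n$, and remove its constant term using $n=\sum_cx_c$. The equations of direction $e$ become
\begin{equation}\label{eq:hom}
\sum_{c\in\Sigma}x_c\,\rho^e_c+\sum_{j=1}^{2K}y_j\,\eta^e_j=0
\end{equation}
for integer vectors $\rho^e_c$ and $\eta^e_j$. Let $U_e$ consist of $0$ and all $\pm\rho^e_c$ and $\pm\eta^e_j$, and let $P=U_1\times\dots\times U_d$. Define a \emph{palette} $P_E$ for each $E\subseteq[d]$ by
\begin{align*}
P_\emptyset&=\{(\rho^1_c,\dots,\rho^d_c):c\in\Sigma\},\\
P_{\{e\}}&=\{v\in P:v_e\in\{0,\eta^e_1,\dots,\eta^e_{2K}\}\},\\
P_E&=P\qquad\text{if }|E|\ge2.
\end{align*}
For a cell $p$, let $\tau(p)=\{e:p_e>n\}$. Let $L=(K+1)n$. Call an array $Z$ of order at least $L$ \emph{admissible} if $Z(p)\in P_{\tau(p)}$ for all $p$.

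\smallskip\noindent
\textbf{Step 1 [Zero line sums]:} An admissible array with zero line sums yields a solution. Indeed, choose for each $p\in[n]^d$ a symbol $X(p)$ that gives its entry. Take a line of $[n]^d$ in direction $e$ and prolong it. On the new cells, the $e$-th component is $0$ or some $\eta_j^e$. If $y_j$ counts the occurrences of $\eta_j^e$, with ties between equal vectors broken arbitrarily, then~\eqref{eq:hom} holds.

Conversely, a solution $X$ yields an admissible array of order $L$ with zero line sums. We build its $e$-th component as follows. Write $\rho^e_{X(p)}$ on each $p\in[n]^d$. Prolong each line of $[n]^d$ in direction $e$ by $y_j$ copies of $\eta_j^e$ for every $j$, where $y$ belongs to that line. Then, for each direction $e'\ne e$ in turn, add a negated copy of everything written so far, shifted by $n$ in direction $e'$. This fits because $L\ge2n$. Put zeros elsewhere. Lines in direction $e$ sum to zero by~\eqref{eq:hom}, and the other lines by cancellation. The copies occupy only cells with $\tau(p)\not\subseteq\{e\}$, so the array is admissible.

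\smallskip\noindent
\textbf{Step 2 [Fixing the multiplicities]:} Let $\pi_E$ be a cyclic permutation of $P_E$, and let $q=\prod_E|P_E|=s^{\OO(1)}$. For an admissible $Z$ of order $L$ and $0\le j<q$, put $Z_j(p)=\pi_{\tau(p)}^{\,j}(Z(p))$. Let $D(Z)$ be the block-diagonal array of order $N=2^dL+2(q-1)L$ with the following diagonal blocks and zeros elsewhere.
\begin{itemize}
\item The first $2^d$ blocks are $Z,-Z,Z,-Z,\dots$
\item For each $j\in[q-1]$ there is one block of order $2L$. It consists of $2^d$ copies of $\pm Z_j$, with signs alternating as on a checkerboard.
\end{itemize}
The blocks of the second kind always have zero line sums. So if $Z$ has zero line sums, then so does $D(Z)$.

Give every cell of $[N]^d$ a \emph{tag}. A cell in a positively signed copy of some $Z_j$, $0\le j<q$, gets the tag $\tau(p)$, where $p$ is its position within the copy. Every other cell $p$ gets the tag $\tau(p)$. In particular, the negatively signed copies are tagged $[d]$. The tags do not depend on $Z$, and each entry of $D(Z)$ lies in the palette of its tag.

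Let $J$ be the multiset of pairs (entry, tag) in $D(Z)$. For each $p\in[L]^d$ and $v\in P_{\tau(p)}$, the copies contribute $2^{d-1}q/|P_{\tau(p)}|$ pairs $(v,\tau(p))$ and equally many pairs $(-v,[d])$. Thus $J$ does not depend on $Z$, its compact encoding is computable in polynomial time, and its entries sum to zero.

Represent the tags by the unit vectors of $\Z^{2^d}$, and let $R(p)=(0,\text{tag of }p)$. Then $\sum J=\sum_pR(p)$, and $R$ is constant on blocks of side $n$. Let $I$ be given by Lemma~\ref{lem:border} with $b=N/n=s^{\OO(1)}$. The size bounds follow from part (c). If the line system is solvable, then $I$ is magic by Step 1 and part (a).

\smallskip\noindent
\textbf{Step 3 [Recovering a solution]:} Suppose that $I$ is semi-magic. By part (b), there is an arrangement of $J$ whose entries have zero line sums and whose slices contain the same tags as those of $R$. For $i\le n$, the slice $p_e=i$ therefore has no tag containing $e$, and has exactly $n^{d-1}$ tags $\emptyset$.

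The first fact shows that the tag of each cell $p$ is a subset of $\tau(p)$. So all cells of $[n]^d$ are tagged $\emptyset$, and they use up this tag in every slice through $[n]^d$. A cell with $\tau(p)=\{e\}$ lies in such a slice because $d\ge2$, so its tag is $\{e\}$. Hence the entries form an admissible array, and Step 1 gives a solution.
\end{proof}

We next use line systems to multiply. In a condition on a line, $\#[\cdot]$ denotes the number of its cells whose symbol has the stated property. This is a linear function of the profile.

\begin{lemma}\label{lem:quad}
For some computable $f$, an instance of \QS\ of binary length $m$ can be turned in time $f(t)m^{\OO(1)}$ into an equivalent line system with $d=2$, $n=B^2$ and $|\Sigma|+K\le f(t)$.
\end{lemma}

\begin{proof}
Introduce an unknown for each product of two unknowns. We obtain unknowns $\xi_1,\dots,\xi_u$ in $\{0,\dots,n\}$, where $u=t+t^2$. They are subject to linear equations, the bounds $\xi_i\le B$ for $i\le t$, and one equation $\xi_l=\xi_i\xi_j$ for each $l>t$.

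A symbol consists of vectors $a,b\in\{0,1\}^u$, a \emph{mark} $\mu\in\{0,1\}$, and a bit $z_l$ for each $l>t$. We allow $\mu=1$ only if $a=b$. For all $i\in[u]$ and all product equations $\xi_l=\xi_i\xi_j$, we require:
\[
\begin{array}{ll}
\text{on every row}&\text{on every column}\\[2pt]
\#[\mu=1]=1,&\#[\mu=1]=1,\\
\#[a_i=1]=n\cdot\#[\mu=a_i=1],\qquad&\#[b_i=1]=n\cdot\#[\mu=b_i=1],\\
\#[z_l=1]=\#[a_i=b_j=1],&\#[z_l=1]=\#[\mu=b_l=1].
\end{array}
\]
On every row we also require that the numbers $\xi_i=\#[b_i=1]$ satisfy the linear equations and the bounds. The bounds use $t$ private unknowns as slack.

Suppose that the line system has a solution. Then $a$ is constant on rows and $b$ is constant on columns. So $\xi_i$ is the number of columns with $b_i=1$. The marked cells match rows to columns with $a=b$, so $\xi_i$ is also the number of rows with $a_i=1$. Counting the cells with $z_l=1$ by rows gives $\xi_i\xi_j$, and counting them by columns gives $\xi_l$. Thus all equations hold.

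For the other direction, choose sets $A_i\subseteq[n]$ of size $\xi_i$. Put $a_i=1$ on the rows in $A_i$, put $b_i=1$ on the columns in $A_i$, and mark the diagonal. For an equation $\xi_l=\xi_i\xi_j$, divide the columns in $A_l$ into groups of size $\xi_j$, one for each row in $A_i$. Set $z_l=1$ where a row meets its group.
\end{proof}

\begin{theorem}\label{thm:np}
For every sufficiently large constant $\alpha_0$, \Sq\ in the compact encoding is \cl{NP}-complete on instances with $\alpha\le\alpha_0$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:ma} gives \cl{NP}-hard instances of \QS\ with $t=2$ and $B=c$ in binary. Apply Lemmas~\ref{lem:quad} and~\ref{lem:sim}. Membership in \cl{NP} is shown in Theorem~\ref{thm:xp}.
\end{proof}

We now let $\alpha$ grow. A cell can refer only to a few bits of its row and column, so it can certify that two long names differ but not that they are equal. The next proof obtains equality by counting.

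\begin{theorem}\label{thm:nexp}
In the compact encoding, \Sq\ is \cl{NEXP}-complete, and hence not in \cl{NP}. Unless $\cl{EXP}=\cl{NEXP}$, explicit instances of length $m$ cannot be solved in time $n^{\alpha^{\OO(1)}}m^{\OO(1)}$.
\end{theorem}

\begin{proof}
An arrangement can be guessed and checked in exponential time. For hardness, let $g\ge2$ be an instance of Proposition~\ref{prop:tiling}. Put $\kappa=2\lceil\log_2g\rceil$ and $n=2^\kappa$. Using binary expansions, identify the points of $[g]^2$ with distinct strings in $\{0,1\}^\kappa$. We build a line system of order $n$.

A private unknown can be restricted to $\{0,1\}$ by an equation $y+y'=1$, which also provides its negation. For bits, the equation $y_1+y_2=2y_3+y_4$ forces $y_3=y_1\wedge y_2$. So a line can carry private bits and evaluate Boolean circuits on them. Moreover, a symbol $c$ can \emph{demand} that a bit $y$ of its row, or of its column, equals $1$. For this we impose $x_c+y''=ny$ with a new private unknown $y''$.

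Each row carries a \emph{name} $u\in\{0,1\}^\kappa$ and a tile $\sigma$. Each column carries a name $v\in\{0,1\}^\kappa$ and a tile $\sigma'$. A row checks that $\sigma=\sigma_0$ if $u$ is a corner of the grid. It also computes three \emph{requests} $(u^h,F^h)$, $h\in[3]$, each consisting of a string and a set of tiles. If $u$ is the point $(i,j)$, they are
\[
\big((i,j),\{\sigma\}\big),\qquad
\big((i+1,j),\{\omega:(\sigma,\omega)\in H\}\big),\qquad
\big((i,j+1),\{\omega:(\sigma,\omega)\in V\}\big).
\]
If $u$ or the requested point is not in the grid, the request is $(u,T)$ instead.

A symbol has four components. For $h\in[3]$, component $h$ is one of the following:
\begin{itemize}
\item a pair $(i,\beta)\in[\kappa]\times\{0,1\}$, which demands $u^h_i=\beta$ and $v_i=1-\beta$;
\item a tile $\omega$, which demands $\omega\in F^h$ and $\sigma'=\omega$.
\end{itemize}
Thus a cell can be given a component $h$ exactly when its row and column satisfy
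\begin{equation}\label{eq:request}
v=u^h\ \Longrightarrow\ \sigma'\in F^h.
\end{equation}
The fourth component is a triple $(i,\beta,\gamma)\in[\kappa+1]\times\{0,1\}^2$, where $i$ is called the \emph{depth} of the cell. If $i\le\kappa$, it demands $u_i=\beta$ and $v_i=1-\beta$. If $i\ge2$, it demands $u_{i-1}=v_{i-1}=\gamma$. We require every line to have $2^{\kappa-i}$ cells of depth $i$ for each $i\in[\kappa]$, and one cell of depth $\kappa+1$. The line system has size $\kappa^{\OO(1)}$.

Suppose that a tiling $\theta$ exists. Use every string as the name of one row and one column, and give both the tile prescribed by $\theta$, or an arbitrary tile if the string is not a grid point. Then~\eqref{eq:request} holds at every cell. Let the depth of a cell be the first position at which the two names differ, or $\kappa+1$ if they are equal. This gives a solution.

Now suppose that the line system has a solution. We claim that, for $0\le j\le\kappa$:
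\begin{enumerate}[(i)]
\item every string of length $j$ is a prefix of the names of exactly $2^{\kappa-j}$ rows and $2^{\kappa-j}$ columns;
\item a cell has depth greater than $j$ if and only if its two names agree in the first $j$ bits.
\end{enumerate}
This is trivial for $j=0$. Assume it for some $j<\kappa$, and consider the subsquare formed by the rows and columns with a given prefix of length $j$. By (ii), each of its lines contains all the cells of depth greater than $j$ of the full line. So half of its cells have depth $j+1$, and at least one has depth $j+2$.

Each row of the subsquare therefore meets a column that differs from it in bit $j+1$, and also a column that agrees with it there. Hence both values of this bit occur among the columns of the subsquare, and by symmetry among its rows. A row with value $\beta$ forces the value $1-\beta$ on at least half of the columns. So each value occurs on exactly half of the columns, and likewise on half of the rows. The cells of depth $j+1$ are then exactly those where the bits differ. This proves the claim for $j+1$.

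By (i) with $j=\kappa$, every string names exactly one row and one column. For a grid point $u$, let $\theta(u)$ be the tile of its row. By~\eqref{eq:request} with $h=1$, its column has the same tile. The cases $h=2,3$ and the corner checks now show that $\theta$ is a valid tiling.

Lemma~\ref{lem:sim} completes the reduction, and $\cl{NP}\ne\cl{NEXP}$ by the nondeterministic time hierarchy theorem. For the last statement, expanding a compact instance and running such an algorithm would take exponential time.
\end{proof}

In three dimensions a constant number of values suffices.

\begin{theorem}\label{thm:cube}
For every sufficiently large constant $\alpha_0$, \Cu\ in the compact encoding is \cl{NEXP}-complete on instances with $\alpha\le\alpha_0$. In the explicit encoding, this case is not in \cl{P} unless $\cl{EXP}=\cl{NEXP}$.
\end{theorem}

\begin{proof}
Membership is as before, and the second statement follows from the first by expanding the input. By Lemma~\ref{lem:sim}, it suffices to express the tiling problem by a line system with $d=3$, $n=g\ge2$, and constant $|\Sigma|$ and $K$.

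A \emph{label} consists of a relation sign from $\{<,=,>\}$, a flag bit, and a tile. A symbol is a triple of labels that obeys the four rules stated below. We require the first, second and third label to be constant on the lines in directions $3$, $2$ and $1$, respectively. For this, we set the number of occurrences of each value of that label equal to $n$ times a private unknown. On every line we also require that each of the two other labels has the sign $=$ exactly once and is flagged exactly once.

In a solution, the symbol at $(x,y,z)$ thus has the form $(\Lambda_1(x,y),\Lambda_2(x,z),\Lambda_3(y,z))$. In each $\Lambda_i$, the pairs with sign $=$ form a permutation. By permuting slices in directions $2$ and $3$, we make this permutation the identity for $\Lambda_1$ and $\Lambda_2$. We now state each rule together with its effect.

\smallskip\noindent
\textbf{Rule 1:} \emph{If the first or the third label has the sign $=$, then the other two labels coincide.} The cells $(x,x,z)$ give $\Lambda_2=\Lambda_3$. The cells $(x,y,y)$ then give $\Lambda_1=\Lambda_2$. Write $\Lambda$ for the common function, and $\theta(x,y)$ for the tile of $\Lambda(x,y)$.

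\smallskip\noindent
\textbf{Rule 2:} \emph{If the first and third labels have the same sign, then so does the second.} This makes the sign $<$ transitive. For $x\ne y$, the cell $(x,y,x)$ shows that $\Lambda(x,y)$ and $\Lambda(y,x)$ have different signs. So the signs describe a linear order. Renaming the indices in all three directions at once, we may take it to be the usual order. Each symbol now records the relative order of $x,y,z$, so the remaining rules may refer to it.

\smallskip\noindent
\textbf{Rule 3:} \emph{If $\Lambda(x,y)$ is flagged, then either $x<y$ and $z$ is not strictly between them, or $x>y$ and $y\le z\le x$.} This holds for all $z$, and each $x$ has exactly one flagged pair $(x,y)$. So the flagged pairs are $(x,x+1)$ for $x<n$, and $(n,1)$.

\smallskip\noindent
\textbf{Rule 4:} \emph{The tiles satisfy the following.}
\begin{itemize}
\item If $\Lambda(x,y)$ is flagged and $x<y$, then $(\theta(x,z),\theta(y,z))\in H$.
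\item If $\Lambda(y,z)$ is flagged and $y<z$, then $(\theta(x,y),\theta(x,z))\in V$.
\item If $\Lambda(x,y)$ is flagged, $x>y$ and $z\in\{x,y\}$, then $\theta(x,z)=\theta(y,z)=\sigma_0$.
\end{itemize}
These conditions say that $\theta$ is a valid tiling. Conversely, a valid tiling, together with the usual order and the flags just described, satisfies all rules and equations.
\end{proof}

\section{Algorithms and Parameterized Complexity}\label{sec:alg}

In this section, we reduce the square problems to quadratic equations in few unknowns. The first step bounds the number of profiles.

\begin{lemma}\label{lem:few}
Suppose that all row profiles of a square array over $\Sigma$ satisfy one system of linear equations, and all column profiles satisfy another. Then its entries can be rearranged so that this remains true and there are at most $2^{|\Sigma|}$ distinct row profiles and at most $2^{|\Sigma|}$ distinct column profiles.
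\end{lemma}

\begin{proof}
Among the valid rearrangements, choose one that minimizes the sum of the squared Euclidean norms of all row and column profiles. Suppose that two rows have profiles $x\ne x'$ with $x\equiv x'\pmod 2$. Form a multigraph on $\Sigma$ with one edge for each column, joining the symbols that the two rows have in that column. Loops count twice. The degree of $c$ is $x_c+x'_c$, which is even, so the multigraph has an Eulerian orientation.

In each column, put the tail of the edge in the first row and its head in the second. No column profile changes. Both rows now have the profile $(x+x')/2$, which satisfies the row equations. The sum of squared norms has strictly decreased, a contradiction. So distinct row profiles differ modulo $2$. The same argument applies to the columns.
\end{proof}

The second step shows that it is enough to count the symbols in each block.

\begin{lemma}\label{lem:realize}
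Let $a_i,b_j,x_{ic},y_{jc},z_{ijc}$ be nonnegative integers, where $i$ and $j$ range over finite sets and $c\in\Sigma$. Suppose that $\sum_ia_i=\sum_jb_j=h$ and
\begin{equation}\label{eq:blocks}
\sum_cz_{ijc}=a_ib_j,\qquad \sum_jz_{ijc}=a_ix_{ic},\qquad \sum_iz_{ijc}=b_jy_{jc}
\end{equation}
for all values of the free indices. Then there is an $h\times h$ array whose rows form classes of $a_i$ rows with profile $x_i$, and whose columns form classes of $b_j$ columns with profile $y_j$.
\end{lemma}

\begin{proof}
For each $i$ with $a_i>0$, join each column class $j$ to each symbol $c$ by $z_{ijc}$ edges. The degrees are $a_ib_j$ and $a_ix_{ic}$. Split the edges into $a_i$ parts by Observation~\ref{obs:konig}, one for each row of class $i$. Each such row receives the profile $x_i$, with exactly $b_j$ of its symbols assigned to column class $j$.

Next, for each $j$ with $b_j>0$, join each of the $h$ rows to the $b_j$ symbols it assigned to class $j$. The symbol $c$ has degree $\sum_iz_{ijc}=b_jy_{jc}$. Split the edges into $b_j$ parts. Each part selects one symbol from every row and has profile $y_j$, so we use it as a column.
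\end{proof}

\begin{theorem}\label{thm:xp}
An instance of \Sq\ of length $m$, in either encoding, can be turned in time $2^{\alpha^{\OO(1)}}m^{\OO(1)}$ into an equivalent instance of \QS\ with $B=n^2$ and $2^{\alpha^{\OO(1)}}$ unknowns. Hence the problem is solvable in time $n^{2^{\alpha^{\OO(1)}}}m^{\OO(1)}$. For every fixed $\alpha$, it is in \cl{P} in the explicit encoding and in \cl{NP} in the compact encoding.
\end{theorem}

\begin{proof}
Consider the problem of finding an $h\times h$ array over $\Sigma$ subject to three systems of linear equations: one on the row profiles, one on the column profiles, and one on the profile of the whole array.

\smallskip\noindent
\textbf{Algorithm:} Take the numbers in Lemma~\ref{lem:realize} as unknowns, with $i,j\in[2^{|\Sigma|}]$. Impose $\sum_ia_i=\sum_jb_j=h$ and~\eqref{eq:blocks}. Impose the three linear systems on each $x_i$, on each $y_j$, and on $(\sum_{i,j}z_{ijc})_{c\in\Sigma}$, respectively. This is a quadratic system with $2^{\OO(|\Sigma|)}$ unknowns. Search for a solution with values up to $h^2$, either exhaustively or by guessing.

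\smallskip\noindent
\textbf{Correctness:} Any nonnegative integer solution gives an array by Lemma~\ref{lem:realize}. Conversely, given an array, apply Lemma~\ref{lem:few} and group the rows and the columns by profile. Let $z_{ijc}$ count the symbol $c$ in the block where classes $i$ and $j$ meet. Give unused classes size zero and the profile of a used class. This is a solution with values at most $h^2$.

\smallskip
It remains to put our two problems into this form. We may assume that $n\ge2$.

\smallskip\noindent
\textbf{Case 1 [Semi-magic squares]:} Take $h=n$ and let $\Sigma$ be the set of values in $I$. The three systems prescribe the row sum, the column sum and the multiplicities.

\smallskip\noindent
\textbf{Case 2 [Magic squares]:} We fold the square $X$ along its two middle lines. Let $h=\lfloor n/2\rfloor$ and $\bar\imath=n+1-i$. The cell $(i,j)\in[h]^2$ of the folded array holds the tuple $(X_{ij},X_{i\bar\jmath},X_{\bar\imath j},X_{\bar\imath\bar\jmath})$, and it is \emph{marked} if $i=j$. If $n$ is odd, the marked cell $(i,i)$ also holds $(X_{io},X_{\bar\imath o},X_{oi},X_{o\bar\imath})$, where $o=h+1$. In that case we represent the central entry by $\alpha$ extra unknowns with sum $1$, which occur only in the third system. The alphabet has size $\OO(\alpha^8)$.

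The row system says that a folded row has exactly one mark and that both rows it represents sum to $k$. The column system is analogous. The third system prescribes the multiplicities in $I$ and the sums of both diagonals, and for odd $n$ also the sums of the middle row and column. These sums are linear in the counts of the marked symbols and the extra unknowns.

A magic square folds to an array satisfying these systems. Conversely, in any such array we can permute the columns so that the marks lie on the diagonal. It then unfolds to a magic arrangement of $I$.
\end{proof}

Together with Section~\ref{sec:hard}, this identifies the parameterized problem.

\begin{theorem}\label{thm:equiv}
\Sq\ in the explicit encoding, parameterized by $\alpha$, is \cl{FPT}-equivalent to \QS\ parameterized by $t$, with $B$ in unary.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:xp} gives one reduction. Lemmas~\ref{lem:quad} and~\ref{lem:sim} give the other, because the multiset they produce has at most $f(t)$ distinct values and at most $f(t)B^4$ elements, for a computable $f$.
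\end{proof}

\begin{corollary}\label{cor:dioph}
Suppose that \Sq\ in the explicit encoding is \cl{FPT} in $\alpha$. Fix $t$, $\delta$ and $\varepsilon>0$. Then one can decide in time $B^\varepsilon m^{\OO(1)}$ whether a system of integer polynomial equations of degree at most $\delta$ has a solution in $\{0,\dots,B\}^t$. Here $m$ is the binary length of the input.
\end{corollary}

\begin{proof}
Introduce an unknown for each monomial and a slack unknown for each bound. This gives a quadratic system with constantly many unknowns, all of whose nonnegative solutions are bounded by $B^\delta$. Write each unknown with $g$ digits in base $\lfloor B^{\delta/g}\rfloor+1$, and take the digits as the new unknowns. The system remains quadratic. By Theorem~\ref{thm:equiv}, for fixed $g$ it can be solved in time $\OO((B^{\delta/g}m)^c)$, where $c$ does not depend on $g$. Choose $g>c\delta/\varepsilon$.
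\end{proof}

The usual way to exclude an \cl{FPT} algorithm is to prove \cl{W[1]}-hardness. Our last theorem shows that this would refute a non-uniform, nondeterministic form of the Exponential Time Hypothesis (see~\cite{CGIMPS} for hypotheses of this kind).

\begin{theorem}\label{thm:barrier}
Suppose that \Sq\ in the explicit encoding is \cl{W[1]}-hard parameterized by $\alpha$. Then, for every $\varepsilon>0$, the unsatisfiable $3$-CNF formulas with $m$ clauses are recognized by nondeterministic circuits of size $\OO(2^{\varepsilon m})$.
\end{theorem}

\begin{proof}
For an instance with values $v_1,\dots,v_\alpha$, apply Proposition~\ref{prop:ft} to $w=(v_c-k/n)_{c\in[\alpha]}$ with $N=n+1$. A set of $n$ cells has sum $k$ exactly when its profile is orthogonal to $\bar w$. So the answer is determined by $\bar w$ and the multiplicities. We call these $\OO(\alpha^4\log n)$ bits the \emph{sketch} of the instance.

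Fix $h$, and let $m$ be large. Given a formula with $m$ clauses, split the clauses into $h$ groups of nearly equal size. Take a vertex for each satisfying assignment to the variables of each group, and join consistent assignments from different groups. This graph has an $h$-clique exactly when the formula is satisfiable.

For a tuple of $u=m^2$ formulas, take the disjoint union of these graphs, apply the assumed reduction from \textsc{Clique}, and compute the sketch. This takes time $2^{\OO(m/h)}$, with a constant in the exponent that does not depend on $h$. The sketch describes a No-instance exactly when all $u$ formulas are unsatisfiable. Since $\alpha$ is bounded in terms of $h$ and $\log n=\OO(m)$, the sketch has fewer than $u$ bits.

Let $U$ be a nonempty set of unsatisfiable formulas. Some sketch is shared by at least $(|U|/2)^u$ tuples in $U^u$, and these tuples involve at least $|U|/2$ formulas. Record this sketch, delete those formulas from $U$, and repeat. Starting with all unsatisfiable formulas that have $m$ clauses over $3m$ variables, we record $\OO(m\log m)$ sketches. A formula is unsatisfiable if and only if it occurs in a tuple whose sketch was recorded. A circuit of size $2^{\OO(m/h)}$ can guess the tuple and check this. Choosing $h$ large enough proves the theorem.
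\end{proof}

\section{Conclusion and Future Research}\label{sec:conclusion}

We studied the problem of arranging a given multiset into a semi-magic or magic square. Listed instances with a fixed number of distinct values are solvable in polynomial time. With binary multiplicities, the problem is \cl{NP}-complete for a large constant number of values and \cl{NEXP}-complete in general, and for cubes a constant number of values already gives \cl{NEXP}-completeness. The following questions remain.
\begin{enumerate}[(1)]
\item Does the Exponential Time Hypothesis exclude an \cl{FPT} algorithm in $\alpha$? By Theorem~\ref{thm:equiv}, this is a question about bounded Diophantine equations.
\item What are the smallest constants $\alpha_0$ in Theorems~\ref{thm:np} and~\ref{thm:cube}?
\item The values in our reductions grow with $n$. Is the compact square problem in \cl{P} for every fixed set of values?
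\item Does Theorem~\ref{thm:xp} extend to pandiagonal squares, in which the broken diagonals must have the common sum as well?
\end{enumerate}

\end{document}
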